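# A Sharp Threshold for the Exactness of Projection Cuts in Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cory-Wright and Pauphilet (2026) strengthen a lifted semidefinite relaxation of low-rank optimization with inequalities that they call projection cuts. In their matrix completion experiments, the cuts sometimes close the optimality gap and sometimes do little. We prove that a sharp threshold governs exactness in the unregularized completion of a randomly sampled $n\times n$ matrix of fixed rank $k$ with bounded random factors. The threshold is the sampling rate, of order $n^{-2/(k+2)}(\log n)^{1/(k(k+2))}$, at which every observed entry lies in a fully observed $(k+1)\times(k+1)$ submatrix. Above it, the cuts on $k+1$ rows return the unique global minimizer, even when an adversary perturbs every entry by a small constant. Below it, the infinite family of all projection cuts leaves a gap for almost every sufficiently small perturbation. At a constant sampling rate, $O(n\log n)$ random cuts suffice for exactness.

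**Key words:** Low-rank optimization; semidefinite programming; matrix completion; sharp thresholds

## 1. Introduction

We determine when a recent semidefinite relaxation solves the rank-constrained least squares problem

$$
z^\star:=\inf_{X\in\mathbb R^{n\times m}}\ f(X):=\sum_{(i,j)\in\Omega}(A_{ij}-X_{ij})^2\quad\text{s.t.}\quad \operatorname{rank}(X)\le k, \tag{1}
$$

where $\Omega\subseteq[n]\times[m]$ is the set of observed entries and $A$ is a noisy version of a rank-$k$ matrix $M$.

Problem (1) has no regularization term for a convex relaxation to exploit. Cory-Wright and Pauphilet (2026) obtain nontrivial bounds by lifting it and adding *projection cuts*, which express that $\operatorname{rank}(FX)\le k$ for every matrix $F$. On weakly regularized instances, they report that the cuts selecting $k+1$ rows reduce a gap of about $80\%$ to zero in one setting, but only reduce a gap of $42\%$ to $37\%$ in another. When do the cuts close the gap? When the row cuts fail, could other matrices $F$ succeed?

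Four lines of work come closest to these questions.

(i) Cifuentes et al. (2022) and Cifuentes (2021) prove that semidefinite relaxations of nearest-point problems stay exact under sufficiently small noise, given regularity conditions. For rank one, Cosse and Demanet (2021) prove stable completion by the second Lasserre level.

(ii) Larsson and Olsson (2016) sum convex envelopes over overlapping fully observed submatrices. Bertsimas et al. (2023) combine minor-based inequalities with branch-and-bound. Neither locates a sampling rate at which a relaxation becomes exact.

(iii) Nuclear norm methods recover or estimate $M$ from nearly linearly many entries (Candès and Recht 2009, Chen et al. 2020, Yan et al. 2026). They need fewer samples than our threshold, but they solve a different problem and do not certify the value of (1) on noisy data.

(iv) Dubroff and Kahn (2024), extending Baron and Kahn (2019), show that the copies of a strictly 2-balanced graph in a random graph span the natural subspace over $\mathbb F_2$ once they cover every edge. Their result for 4-cycles is the analogue of our spanning statement for $k=1$. We need real coefficients that depend on $M$, and a uniform bound on their size.

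**Main contributions:** We find the exactness threshold of projection cuts, with its leading constant, for every fixed rank (Theorem 1). Above the threshold, the tolerated entrywise noise does not decrease with the dimension. Below it, no choice of cuts closes the gap. We know of no earlier proof that a polynomial-size relaxation solves (1) exactly at a constant noise level and a vanishing sampling rate. We also show that few random cuts suffice (Corollary 1), and we treat Gaussian factors (Corollary 2).

**Structure:** Section 2 states the threshold and gives deterministic conditions for failure and for exactness. Section 3 verifies these conditions for random samples. Section 4 compares the threshold with published experiments. Three probabilistic lemmas are proved in the supplement.

### 1.1. Notation

The norm $\|\cdot\|$ is the Euclidean operator norm, while $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $U_i$ for row $i$ of $U$, and $\mathbf e_j$ for a unit vector. The space $\mathbb R^\Omega$ consists of the matrices supported on $\Omega$, and $\mathcal P$ projects onto it. The convex hull of the $q\times q$ projections of rank at most $k$ is $\operatorname{Conv}(\mathcal Y_q^k)=\{Z:0\preceq Z\preceq I,\ \operatorname{tr}Z\le k\}$.

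A *square* is a set $K=R\times J$ with $|R|=|J|=k+1$. It has $h:=(k+1)^2$ entries. A *block* is a square contained in $\Omega$. An observed entry is *covered* if it lies in a block, and *uncovered* otherwise. We write $s_K(X)$ for the gradient of $X\mapsto\det X_K$. It equals the cofactor matrix of $X_K$ on $K$ and vanishes elsewhere.

Let $M=UV^\top$, where $U$ and $V$ have $k$ columns. The tangent space of the rank-$k$ matrices at $M$ is $T=\{\dot UV^\top+U\dot V^\top\}$. Its projector is

$$P_Ty=P_Uy+yP_V-P_UyP_V,$$

where $P_U$ and $P_V$ project onto the ranges of $U$ and $V$. Following Singer and Cucuringu (2010) and Király et al. (2015), a *stress* is an element of $\mathbb R^\Omega\cap T^\perp$. We abbreviate $s_K:=s_K(M)$ and denote its entries by $s_K(e)$. If $K$ is a block, then $s_K$ is a stress.

Throughout, $k\ge1$ is fixed, $n$ is large, and $m/n$ lies between two positive constants. The positive constants $c,C$ may change between occurrences, and "w.h.p." means with probability tending to one.

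## 2. Projection Cuts for Matrix Completion

Section 2.1 recalls the relaxations and states the threshold. Section 2.2 shows that projection cuts cannot detect an uncovered entry. Section 2.3 proves exactness when every stress has a bounded decomposition into block stresses. Section 2.4 obtains such decompositions from a spectral estimate.

### 2.1. The Relaxations and Their Threshold

Let $W$ be an $nm\times nm$ matrix with $m\times m$ submatrices $W^{(i,i')}$. For $F\in\mathbb R^{q\times n}$, set $\Theta_F:=\sum_{i,i'}(F^\top F)_{ii'}W^{(i,i')}$. The lifted relaxation of Cory-Wright and Pauphilet (2026) is

$$
\begin{aligned}
\inf_{X,\,W,\,Y\in\operatorname{Conv}(\mathcal Y^k_n)}\ &\sum_{(i,j)\in\Omega}\big(W^{(i,i)}_{jj}-2A_{ij}X_{ij}+A_{ij}^2\big)\\
\text{s.t.}\ &W\succeq\operatorname{vec}(X^\top)\operatorname{vec}(X^\top)^\top,\qquad
\begin{pmatrix}\Theta_I&X^\top\\X&Y\end{pmatrix}\succeq0 .
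\end{aligned}\tag{2}
$$

Their projection cut for $F$ is

$$
\exists Z_F\in\operatorname{Conv}(\mathcal Y^k_q):\qquad
\begin{pmatrix}\Theta_F&(FX)^\top\\FX&Z_F\end{pmatrix}\succeq0,\qquad FYF^\top\preceq\|F\|^2Z_F. \tag{3}
$$

They prove that (3) is valid and that it implies its variants with a right multiplier.

A *row cut* is a cut in which $F$ selects a set $R$ of $k+1$ rows. For a family $\mathcal R$ of such sets, let $z_{\mathcal R}$ be the value of (2) with the corresponding row cuts. Let $z_{\rm all}$ be its value with the cuts for all real matrices $F$. Then $z_{\mathcal R}\le z_{\rm all}\le z^\star$.

We call $\mathcal R$ *exact* if (1) has a unique minimizer $\hat X$, $z_{\mathcal R}=z^\star$, and every optimal solution of the relaxation has $X=\hat X$.

We regard $(X,W)$ as the first two moments of a Gaussian random matrix $\tilde X$. The objective of (2) is then $\mathbb Ef(\tilde X)$, and $\Theta_F=\mathbb E[\tilde X^\top F^\top F\tilde X]$.

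A sequence of matrices $M=UV^\top$ is *$\theta$-regular* if the entries of $U$ and $V$ are bounded by a constant and, for some constant $\tau>0$, at least a fraction $\theta$ of the $k\times k$ minors of $M$ have absolute value at least $\tau$. By the Cauchy–Binet formula, bounded factors are $\theta$-regular for some $\theta>0$ exactly when $U^\top U,V^\top V\succeq cnI$. This is the usual setting of bounded incoherence and condition number.

Now observe each entry independently with probability $p$, where $np\to\infty$. Set

$$
N:=nmp,\qquad D:=\binom{n-1}{k}\binom{m-1}{k}p^{k(k+2)} .
$$

Thus $N$ is the expected number of observations, and $D$ is the expected number of blocks through an observed entry.

**Theorem 1.** *Fix $\delta,\theta\in(0,1)$, and let $M$ be $\theta$-regular. There are constants $\epsilon_0,C>0$ such that the following hold.*

*(a) If $\theta D\ge(1+\delta)\log N$, then w.h.p. the family of all row cuts is exact simultaneously for all $A$ with $\|A-M\|_\infty\le\epsilon_0$. Moreover, $\|\hat X-M\|_\infty\le C\|A-M\|_\infty$.*

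*(b) If $D\le(1-\delta)\log N$, then w.h.p. $z_{\rm all}<z^\star$ for Lebesgue-almost every $A$ in some neighborhood of $M$. The neighborhood may depend on $n$ and $\Omega$.*

*(c) If $D\to0$ and $A-M$ has i.i.d. centered Gaussian entries of any positive variance, independent of $\Omega$, then $z_{\rm all}/z^\star\to0$ in probability.*

**Remark 1.** Suppose the rows of $U$ and $V$ are drawn independently from a fixed bounded distribution that gives no mass to proper subspaces. By the law of large numbers for U-statistics, $M$ is w.h.p. $\theta$-regular for each $\theta<1$. Parts (a) and (b) then meet at $D=\log N$. For $m=n$, the threshold is

$$
p^\star=\left(\frac{2(k+1)(k!)^2}{k+2}\cdot\frac{\log n}{n^{2k}}\right)^{1/(k(k+2))}.
$$

### 2.2. A Limit on All Projection Cuts

The matrix $F$ may mix rows and weight them on very different scales. Even so, the cuts only constrain fully observed minors.

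**Proposition 1.** *If $\det X_K=0$ for every block $K$, then $z_{\rm all}\le f(X)$. In particular, every $X'$ of rank at most $k$ satisfies*

$$
z_{\rm all}\le\sum_{e\ \mathrm{covered}}(A_e-X'_e)^2. \tag{4}
$$

*Proof of Proposition 1.* Fix $\alpha>0$. Let $\tilde X$ have mean $X$ and independent entries, with variance $\alpha$ on $\Omega$ and $\alpha+t$ elsewhere. Its objective value is $f(X)+\alpha|\Omega|$. We show that it satisfies all cuts when $t$ is large.

For $F\ne0$, set $Z_F:=FX\Theta_F^{-1}X^\top F^\top$, and let $Y:=Z_I$. The two-by-two matrix inequalities hold by Schur complements. From $\Theta_F\succeq(FX)^\top FX$ we get $Z_F\preceq I$. From $\Theta_F\preceq\|F\|^2\Theta_I$ we get $FYF^\top\preceq\|F\|^2Z_F$.

It remains to bound $\operatorname{tr}Z_F$, which is invariant under scaling $F$. Normalize $Q:=F^\top F$ to have trace one. Then

$$
\operatorname{tr}Z_F=g_t(Q):=\operatorname{tr}\Big[X^\top QX\big(X^\top QX+\alpha I+t\operatorname{Diag}(b)\big)^{-1}\Big],\qquad b_j:=\sum_{i:(i,j)\notin\Omega}Q_{ii}.
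$$

Let $R:=\{i:Q_{ii}>0\}$ and $J:=\{j:b_j=0\}$. Since $R\times J\subseteq\Omega$, the matrix $X_{R\times J}$ has rank at most $k$. The same holds for $H:=(X^\top QX)_{J\times J}$. Therefore

$$\lim_{t\to\infty}g_t(Q)=\operatorname{tr}\big[H(H+\alpha I)^{-1}\big]<k.$$

The open sets $\{g_t<k\}$ increase with $t$ and cover the compact set of positive semidefinite matrices of trace one. Hence one $t$ works for all $F$. Letting $\alpha\to0$ proves the first claim. For (4), replace the uncovered entries of $X'$ by those of $A$. ∎

### 2.3. An Optimality Certificate Built from Blocks

The residual of a rank-$k$ minimizer is a stress at that minimizer. If this stress splits into small block stresses, the Eckart–Young inequality certifies each piece.

**Proposition 2.** *Let $\mathcal K$ be the set of blocks whose row sets belong to $\mathcal R$, and suppose each entry lies in at most $\nu$ of them. Let $\hat X$ have rank at most $k$, and suppose*

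$$
\mathcal P(A-\hat X)=\sum_{K\in\mathcal K}\lambda_Ks_K(\hat X),\qquad 2\nu|\lambda_K|\,\|\hat X_K\|^{k-1}\le1 .
$$

*Then every feasible point of the relaxation with the row cuts in $\mathcal R$ satisfies*

$$
\mathbb Ef(\tilde X)\ge f(\hat X)+\tfrac12\mathbb E\|\mathcal P(\tilde X-\hat X)\|_F^2. \tag{5}
$$

*Proof of Proposition 2.* Fix $K=R\times J\in\mathcal K$. Take a singular value decomposition $\hat X_K=\sum_{i\le k+1}\sigma_iu_iv_i^\top$, where $\sigma_{k+1}=0$. The cofactor matrix is $\pm\sigma_1\cdots\sigma_k\,u_{k+1}v_{k+1}^\top$.

Let $B$ be the restriction of $\hat X+2\nu\lambda_Ks_K(\hat X)$ to $K$. By the bound on $\lambda_K$, its $k$ largest singular values are $\sigma_1,\dots,\sigma_k$. Thus $\langle Z,BB^\top\rangle\le\|\hat X_K\|_F^2$ for all $Z\in\operatorname{Conv}(\mathcal Y^k_{k+1})$.

Restrict the cut for $R$ to the columns $J$, multiply by $(I,\,-B^\top)$ and its transpose, and take the trace. This gives

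$$\mathbb E\|\tilde X_K\|_F^2-2\langle B,X_K\rangle+\|\hat X_K\|_F^2\ge0.$$

Since $\langle s_K(\hat X),\hat X\rangle=0$, this is equivalent to

$$\mathbb E\|\tilde X_K-\hat X_K\|_F^2\ge4\nu\lambda_K\langle s_K(\hat X),X-\hat X\rangle .$$

Summing over $K$ yields $\frac12\mathbb E\|\mathcal P(\tilde X-\hat X)\|_F^2\ge2\langle\mathcal P(A-\hat X),X-\hat X\rangle$. Expanding $f$ around $\hat X$ proves (5). ∎

We construct $\hat X$ and $\lambda$ together, using the iteration of Graves (1950). As in Cifuentes et al. (2022), the idea is to perturb the zero multiplier of the noiseless problem. Working in entrywise norms removes the dependence on the dimension.

**Theorem 2.** *Let $np\ge n^{1/4}$, $2\le\Gamma\le(\log n)^2$ and $d>0$. With $\mathcal K$ as above, assume:*

- *(C1) $\|U\|_\infty,\|V\|_\infty\le\Gamma$ and $U^\top U,V^\top V\succeq(n/\Gamma)I$.*
- *(C2) Each row and column has at most $\Gamma np$ observed entries, and each entry lies in at most $\Gamma d$ blocks of $\mathcal K$.*
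- *(C3) The operator $\mathcal E:=P_T-p^{-1}P_T\mathcal PP_T$ satisfies $\|\mathcal E\|\le n^{-1/7}$.*
- *(C4) Every stress $y$ equals $d^{-1}\sum_{K\in\mathcal K}\lambda_Ks_K$ for some $\lambda$ with $\|\lambda\|_\infty\le\Gamma\|y\|_\infty$.*

*There is an exponent $a$, depending only on $k$ and the bounds on $m/n$, such that $\mathcal R$ is exact whenever $\epsilon:=\|A-M\|_\infty\le\Gamma^{-a}$. In that case $\|\hat X-M\|_\infty\le\Gamma^a\epsilon$.*

*Proof of Theorem 2.* In this proof, $C$ and $C_1$ denote quantities bounded by a fixed power of $\Gamma$.

*Step 1: the linearized problem.* By (C1), the entries of $P_U$ and $P_V$ are at most $C/n$ in absolute value. Hence $\|P_Ty\|_\infty\le C\|y\|_\infty$ for all $y$. By (C2), $\|P_Ty\|_\infty\le Cp\|y\|_\infty$ for $y\in\mathbb R^\Omega$. Together with (C3), these bounds give

$$\sum_{t\ge0}\|\mathcal E^t\|_{\infty\to\infty}\le\sum_{t\ge0}\min\{C^t,\sqrt{nm}\,n^{-t/7}\}\le C.$$

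Given $r\in\mathbb R^\Omega$, set $z:=\sum_t\mathcal E^tp^{-1}P_Tr\in T$. Then $\|z\|_\infty\le C\|r\|_\infty$ and $P_T\mathcal Pz=P_Tr$, so $r-\mathcal Pz$ is a stress. Moreover, $z=\dot UV^\top+U\dot V^\top$ with

$$
\dot U=zV(V^\top V)^{-1},\qquad \dot V^\top=(U^\top U)^{-1}U^\top z(I-P_V), \tag{6}
$$

and both factors have entries at most $C\|z\|_\infty$. Define

$$\Phi(U',V',\lambda):=\mathcal P(U'V'^\top)+d^{-1}\sum_{K\in\mathcal K}\lambda_Ks_K(U'V'^\top),\qquad\zeta_0:=(U,V,0).$$

Applying (C4) to $r-\mathcal Pz$ shows that every $r\in\mathbb R^\Omega$ has a preimage under $\Phi'(\zeta_0)$ of sup norm at most $C_1\|r\|_\infty$.

*Step 2: the certificate.* By (C2), each coordinate of $\Phi$ is a polynomial of degree at most $2k+1$ whose coefficients have absolute sum at most $C$. So $\Phi'$ is $C$-Lipschitz, in sup norms, on the unit ball around $\zeta_0$. For large $a$, it differs from $\Phi'(\zeta_0)$ by at most $1/(2C_1)$ on the ball of radius $2C_1\epsilon$.

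Set $r_t:=\mathcal PA-\Phi(\zeta_t)$, and obtain $\zeta_{t+1}$ by adding to $\zeta_t$ the preimage of $r_t$ from Step 1. By induction, $\|r_t\|_\infty\le2^{-t}\epsilon$ and the iterates stay in that ball. Their limit $(\hat U,\hat V,\lambda)$ solves $\Phi=\mathcal PA$.

Let $\hat X:=\hat U\hat V^\top$. Then $\|\hat X-M\|_\infty\le C\epsilon$ and $\|\lambda\|_\infty\le C\epsilon$. Proposition 2 applies with $\nu=\Gamma d$ and coefficients $\lambda_K/d$. Hence $z_{\mathcal R}=f(\hat X)=z^\star$.

*Step 3: injectivity at $\hat X$.* Let $\hat T$ be the tangent space at $\hat X$. The factors $\hat U,\hat V$ satisfy (C1) with $2\Gamma$ in place of $\Gamma$. By (6), any $z\in\hat T$ equals $\dot U\hat V^\top+\hat U\dot V^\top$ with $\|\dot U\|_F+\|\dot V\|_F\le C\|z\|_F/\sqrt n$.

Put $z_0:=\dot UV^\top+U\dot V^\top\in T$. Then $|(z-z_0)_{ij}|\le C\epsilon(\|\dot U_i\|+\|\dot V_j\|)$, so

$$\|z-z_0\|_F\le C\epsilon\|z\|_F,\qquad\|\mathcal P(z-z_0)\|_F\le C\epsilon\sqrt p\,\|z\|_F.$$

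Applying (C3) to $z_0$ gives

$$
\|\mathcal Pz\|_F\ge\tfrac12\sqrt p\,\|z\|_F\qquad\forall z\in\hat T. \tag{7}
$$

*Step 4: uniqueness.* Consider an optimal solution of the relaxation. By (5), $\tilde X=\hat X$ on $\Omega$ almost surely.

Let $K=R\times J\in\mathcal K$ satisfy $s_K(\hat X)\neq0$, so that $\hat X_K$ has rank $k$. The cut for $R$, restricted to $J$, forces its matrix $Z$ to dominate the projector onto the range of $\hat X_K$. Since $\operatorname{tr}Z\le k$, the two are equal. The full cut then places the restriction to $R$ of every column of $X$ in this range. Thus every column $b$ of $X$ satisfies $s_K(\hat X)^\top b=0$ for all $K\in\mathcal K$.

Fix such a column $b$ and an index $j$. Choose $q_j\in\mathbb R^k$ by least squares so that $x:=\mathcal P((b-\hat Uq_j)\mathbf e_j^\top)$ satisfies $\hat U^\top x=0$. This $x$ is orthogonal to every $s_K(\hat X)$.

The map $\Phi'(\hat U,\hat V,0)$ is within $1/(2C_1)$ of $\Phi'(\zeta_0)$, so it is surjective. Hence $\mathbb R^\Omega$ is the orthogonal sum of $\mathcal P\hat T$ and the span of the $s_K(\hat X)$. It follows that $x=\mathcal Pz$ for some $z\in\hat T$. Since $x$ is supported on one column, (7) gives

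$$\|x\|_F^2=\langle P_{\hat T}x,z\rangle=\langle xP_{\hat V},z\rangle\le C(np)^{-1/2}\|x\|_F^2 .$$

Thus $x=0$. In other words, $b$ agrees with $\hat Uq_j$ on the rows observed in column $j$.

Let $v\ne0$ be the first column of $\hat V$. The matrix $bv^\top-\hat U[v_1q_1,\dots,v_mq_m]$ lies in $\hat T$ and vanishes on $\Omega$, so it is zero by (7). Hence every column of $X$ lies in the range of $\hat U$. Now $X-\hat X\in\hat T$ vanishes on $\Omega$, and (7) gives $X=\hat X$. Every minimizer of (1) lifts to an optimal solution, so it also equals $\hat X$. ∎

### 2.4. Bounded Decompositions from a Spectral Estimate

The difficult hypothesis is (C4). A spectral gap for $L:=\sum_{K\in\mathcal K}s_Ks_K^\top$, viewed as an operator on $\mathbb R^\Omega$, directly bounds only the Euclidean norm of $\lambda$. To bound every coefficient, we use weights built by the iteration of Rubio de Francia (1984). We also use the classical fact that the logarithms of such weights have bounded mean oscillation, which we reprove in our setting.

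**Proposition 3.** *For every $\Gamma$ there are $\eta,\Gamma'>0$ with the following property. Suppose that (C1) and (C2) hold, and that*

$$
L=G-\beta\,\mathcal PP_T\mathcal P+\Delta, \tag{8}
$$

*where $G$ is diagonal with entries at least $d/\Gamma$, $0\le\beta\le\Gamma d/p$, and $\|\Delta\|\le\eta d$. Then (C4) holds with $\Gamma'$ in place of $\Gamma$.*

*Proof of Proposition 3.* Constants may depend on $\Gamma$. By convex separation, it suffices to prove

$$\langle x,y\rangle\le\frac Cd\sum_K|\langle s_K,x\rangle|$$

for all $x\in\mathbb R^\Omega$ and all stresses $y$ with $\|y\|_\infty\le1$. Adding an element of $\mathcal PT$ to $x$ changes neither side. We may therefore assume that $x\ne0$ minimizes the $\ell_1$ norm on $x+\mathcal PT$, and prove

$$
d\,\|x\|_1\le C\sum_K|\langle s_K,x\rangle| . \tag{9}
$$

By optimality of $x$, there is a stress $y$ with $\|y\|_\infty\le1$ and $x_ey_e=|x_e|$ for all $e$. We use this $y$ from now on.

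*The weights.* Let $\mathcal A$ be the sum of the three operators on $\mathbb R^\Omega$ that replace an entry by the mean over the observed part of its row, of its column, and of the whole matrix. Set $w:=\sum_{t\ge0}(\mathcal A/6)^t|x|$. Then

$$w\ge|x|,\qquad w\ge\mathcal Aw/6>0,\qquad\|w\|_1=2\|x\|_1.$$

Let $S$ be one of the sets over which we average, and let $\bar w_S$ be the mean of $w$ on $S$. Since $w_e\ge\bar w_S/6$ on $S$,

$$
\sum_{e\in S}|\log(w_e/\bar w_S)|\le\sum_{e\in S}(\log6+w_e/\bar w_S)\le3|S|. \tag{10}
$$

For $\Lambda\ge1$, let $\phi(u):=\min\{1,\max\{0,1+u/\Lambda\}\}$, which is $1/\Lambda$-Lipschitz. For $x_e\ne0$, define $\phi_{ee'}:=\phi(\log w_{e'}-\log|x_e|)$. Note that $\phi_{ee}=1$. We estimate from both sides the sum

$$\Sigma:=\sum_{e:\,x_e\neq0}\ \sum_{e'}L_{ee'}\,x_ey_{e'}\phi_{ee'}.$$

*Upper bound.* Expand $L$ over blocks. In a block $K$ on which $x\neq0$, let $e^*$ maximize $|x_e|$. Replacing $\phi_{ee'}$ by $\phi_{e^*e'}$ changes each term by at most

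$$C|x_e|\log(|x_{e^*}|/|x_e|)/\Lambda\le C|x_{e^*}|/\Lambda.$$

After this replacement, the sum over $e\in K$ factors out as $\langle s_K,x\rangle$. By (C2),

$$\Sigma\le C\sum_K|\langle s_K,x\rangle|+Cd\|x\|_1/\Lambda .$$

*Lower bound.* We treat the three terms of (8). The term $G$ contributes at least $d\|x\|_1/\Gamma$.

For the second term, fix $e$. Each of $yP_V$, $P_Uy$ and $P_UyP_V$ is zero. Their $e$-entries are linear forms in $y$ supported on a set $S$ as above. The coefficients are at most $C/n$ for a row or column, and at most $C/n^2$ for the whole matrix. Because each form vanishes on $y$, we may subtract the constant $\phi(\log\bar w_S-\log|x_e|)$ from $\phi_{ee'}$ in it. Then (10) and (C2) give

$$\Big|\sum_{e'}(P_T)_{ee'}y_{e'}\phi_{ee'}\Big|\le Cp/\Lambda.$$

So the second term contributes at most $Cd\|x\|_1/\Lambda$ in absolute value.

For the third term, let $g(u):=\exp(-u/2)\phi(u)$. Both $g$ and $g'$ are square integrable. Hence $g(u)=\int\hat g(t)\exp(\mathrm iut)\,dt$ with $C_\Lambda:=\int|\hat g|<\infty$. Therefore

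$$x_ey_{e'}\phi_{ee'}=\int\hat g(t)\,\big[\operatorname{sgn}(x_e)|x_e|^{1/2-\mathrm it}\big]\big[y_{e'}w_{e'}^{1/2+\mathrm it}\big]\,dt .$$

The bracketed vectors have squared Euclidean norms at most $\|x\|_1$ and $2\|x\|_1$. So $\Delta$ contributes at most $2C_\Lambda\eta d\|x\|_1$ in absolute value.

Combining the bounds gives

$$\big(1/\Gamma-C/\Lambda-2C_\Lambda\eta\big)\,d\,\|x\|_1\le C\sum_K|\langle s_K,x\rangle|,$$

where $C$ does not depend on $\Lambda$. Choosing $\Lambda$ large and then $\eta$ small proves (9). ∎

## 3. Randomly Sampled Matrices

We prove Theorem 1 in Sections 3.1 and 3.2, and extend it in Sections 3.3 and 3.4.

We use Theorem 4.1 of Candès and Recht (2009) in the following form. If the diagonal entries of $P_U$ and $P_V$ are at most $\mu_0/n$, then w.h.p. $\|\mathcal E\|\le C\sqrt{\mu_0\log n/(np)}$, provided this bound is below one. If $D\ge1$, then $np\ge cn^{1/3}$. In that case (C3) holds w.h.p. whenever $\mu_0=O(\log n)$.

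### 3.1. Exactness Above the Threshold

Let $\mathcal K$ consist of all blocks, and let $\xi_S$ be the indicator that $S\subseteq\Omega$. Define a symmetric matrix $\Delta$ with zero diagonal by

$$
\Delta_{ee'}:=\xi_{\{e,e'\}}\sum_{\text{squares }K\ni e,e'}s_K(e)s_K(e')\big(\xi_{K\setminus\{e,e'\}}-p^{h-2}\big),\qquad e\ne e' .
$$

The leading constant in the threshold requires $\|\Delta\|=o(D)$ already when $D$ is of order $\log n$. The next lemma provides this (proof in Section EC.2).

**Lemma 1.** *Under the hypotheses of Theorem 1(a), w.h.p. each entry lies in at most $CD$ blocks, $L_{ee}\ge cD$ for all $e\in\Omega$, and $\|\Delta\|\le CD^{1-c}$.*

*Proof of Theorem 1(a).* For a square $K=R\times J$, we have $s_K=a_Rb_J^\top$. Here $a_R$ is defined by $\langle a_R,u\rangle=\det([U\ u]_R)$, and $b_J$ is defined likewise from $V$. By Cauchy–Binet,

$$\sum_R\langle a_R,u\rangle^2=\det(U^\top U)\,\|(I-P_U)u\|^2.$$

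Consequently,

$$\sum_{\text{squares }K}s_Ks_K^\top=\omega(I-P_T),\qquad\omega:=\det(U^\top U)\det(V^\top V)\le Cn^{2k}.$$

So (8) holds with $\beta:=\omega p^{h-2}\le CD/p$ and $G_{ee}:=L_{ee}+\beta(P_T)_{ee}\ge L_{ee}$.

Take $d=D$. Regularity gives (C1) with a constant $\Gamma$. Lemma 1 and Chernoff's bound give (C2), and (C3) was noted above. Lemma 1 and Proposition 3 give (C4). Theorem 2 completes the proof. ∎

### 3.2. Failure of All Projection Cuts Below the Threshold

We need uncovered entries, and we need to rule out near-optimal matrices far from $M$ (proofs in Sections EC.3 and EC.4).

**Lemma 2.** *If $D\le(1-\delta)\log N$, then w.h.p. there are at least $\frac12N\exp(-D)$ uncovered entries.*

**Lemma 3.** *If $M$ is $\theta$-regular and $D\to\infty$, then w.h.p. every sequence $X^t$ of matrices of rank at most $k$ with $\mathcal PX^t\to\mathcal PM$ converges to $M$.*

*Proof of Theorem 1(b).* Let $\Omega'$ be the set of uncovered entries.

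Suppose first that $D\le\frac12\log(np)$. Lemma 2 gives $|\Omega'|>k(n+m)$. The restrictions to $\Omega'$ of the matrices of rank at most $k$ form a semialgebraic set of dimension at most $k(n+m)$, so its closure is null. For almost every $A$, the loss on $\Omega'$ is therefore bounded away from zero over all feasible $X$. Now (4) gives $z_{\rm all}<z^\star$.

Suppose instead that $D>\frac12\log(np)$, and fix $e\in\Omega'$. By (C3), every nonzero $z\in T$ satisfies

$$\|\mathcal Pz\|_F^2-z_e^2\ge(p/2-C/n)\|z\|_F^2>0.$$

Hence restriction to $\Omega\setminus\{e\}$ is injective on the tangent spaces throughout some open neighborhood $\mathcal M$ of $M$ in the manifold of rank-$k$ matrices.

By Lemma 3, if $A$ is close enough to $M$, the feasible points with $f(X)\le f(M)$ form a compact subset of $\mathcal M$. So (1) has a minimizer $\hat X\in\mathcal M$, and $y:=\mathcal P(A-\hat X)$ is a stress at $\hat X$. By (4), $z_{\rm all}\le z^\star-y_e^2$.

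Consider the pairs $(X,y)$ in which $X\in\mathcal M$ and $y$ is a stress at $X$ with $y_e=0$. By injectivity, they form a smooth manifold of dimension $\dim T+(|\Omega|-1-\dim T)=|\Omega|-1$. Its image under $(X,y)\mapsto\mathcal PX+y$ is null. Thus $y_e\neq0$ for almost every $A$ near $M$. ∎

For the last part we count sign patterns, as Srebro et al. (2004) do for low-rank prediction. Warren (1968) proves that $s\ge r$ quadratic polynomials in $r$ variables realize at most $(8\mathrm es/r)^r$ sign vectors in $\{\pm1\}^s$.

*Proof of Theorem 1(c).* Write $A=M+\epsilon E$, where $E$ is standard Gaussian. The expected number of covered entries is at most $DN$. Taking $X'=M$ in (4) gives $\mathbb Ez_{\rm all}\le\epsilon^2DN$.

Condition on $\Omega$, where w.h.p. $|\Omega|=(1+o(1))N$. Apply Warren's bound to the entries of $\mathcal P(U'V'^\top-M)$, with $r=k(n+m)=o(N)$. They realize $\exp(o(N))$ sign vectors $\sigma$.

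For each $\sigma$, the events $\sigma_eE_e\le-1$ are independent and have probability above $0.15$. By Chernoff's bound and a union bound, w.h.p. at least $N/10$ of them occur for every $\sigma$. Each contributes at least $\epsilon^2$ to $f(U'V'^\top)$. The factors for which no sign is zero are dense, so $z^\star\ge\epsilon^2N/10$. Markov's inequality completes the proof. ∎

### 3.3. Random Cuts

There are $\binom n{k+1}$ row cuts, and Cory-Wright and Pauphilet (2026) also experiment with random subsets of them. At a constant sampling rate, the next result shows that nearly linearly many suffice for every fixed $k$.

**Corollary 1.** *Let $M$ be $\theta$-regular and $np^{k+1}\ge\log n$. Include each row cut independently with probability $\pi:=C_0\log n/(np)^k$, where $C_0$ is a large constant. This selects $O(np^{-k}\log n)$ cuts in expectation, and the conclusion of Theorem 1(a) holds for them.*

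*Proof of Corollary 1.* Here $D\asymp(np)^k(np^{k+1})^k$, so Lemma 1 applies. By Chernoff's bound, w.h.p. every set of $k+1$ rows has at most $Cnp^{k+1}$ fully observed columns. So an entry lies in at most $b:=C(np^{k+1})^k$ blocks with a given row set.

Write $L=\sum_RL_R$ according to row sets. Then $0\preceq L_R\preceq CbI$ and $\|L\|\le CD$. Set $d:=\pi D\ge cC_0b\log n$. The matrix Bernstein inequality (Section EC.1) gives, w.h.p.,

$$\Big\|\sum_{R\in\mathcal R}L_R-\pi L\Big\|\le C\big(\sqrt{bd\log n}+b\log n\big)\le Cd/\sqrt{C_0}.$$

The scalar inequality shows that each entry lies in at most $Cd$ selected blocks. These constants do not depend on $C_0\ge1$. For large $C_0$, Proposition 3 and Theorem 2 therefore apply. ∎

### 3.4. Gaussian Factors

Synthetic experiments commonly use Gaussian factors, which are unbounded. The threshold is unchanged, and our noise guarantee loses a polylogarithmic factor.

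**Corollary 2.** *Let $U$ and $V$ have i.i.d. standard Gaussian entries, independent of $\Omega$. If $D\ge(1+\delta)\log N$, then w.h.p. the family of all row cuts is exact for all $A$ with $\|A-M\|_\infty\le(\log n)^{-C}$. Parts (b) and (c) of Theorem 1 also hold.*

*Proof of Corollary 2.* Shrink each row of $U$ and $V$ of norm above one to norm one. This gives $M=S_1\bar MS_2$, where $S_1,S_2$ are diagonal and w.h.p. have entries in $[1,C\sqrt{\log n}]$. By Remark 1, $\bar M$ is w.h.p. $\theta$-regular for some $\theta>1/(1+\delta)$. The proof of Theorem 1(a) gives (C4) for $\bar M$.

If $y$ is a stress at $M$, then $S_1yS_2$ is a stress at $\bar M$. Also, $S_1s_K(M)S_2=\rho_Ks_K(\bar M)$, where $\rho_K\ge1$ is the product of the scaling factors of $K$. Hence (C4) holds for $M$ with $\Gamma=C\log n$. So do (C1)–(C3), w.h.p., and Theorem 2 applies.

The proof of (b) uses regularity only for the conclusion of Lemma 3 and for injectivity on $T$. Both are invariant under diagonal scaling. The proof of (c) does not use regularity. ∎

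## 4. Comparison with Published Numerical Results

We ran no new experiments. Table 1 evaluates $D/\log N$ for the synthetic settings in which Cory-Wright and Pauphilet (2026, Section 4.1 and Table 1) state a numerical gap with all row cuts. We take their weakest regularization in each setting.

**Table 1.** The threshold ratio and the reported optimality gaps.

| $n\times m$ | $k$ | $p$ | $D$ | $D/\log N$ | Reported gap |
|---|---|---|---|---|---|
| $10\times10$ | 3 | 0.5 | 0.22 | 0.06 | 37.40% |
| $20\times10$ | 3 | 0.5 | 2.48 | 0.54 | 12.77% |
| $10\times10$ | 2 | 0.5 | 5.06 | 1.29 | 25.83% |
| $20\times10$ | 2 | 0.5 | 24.0 | 5.22 | 0.00% |
| $8\times8$ | 2 | 0.95 | 293 | 71.2 | 0% |

The gap vanishes in the two settings well above the threshold and is positive in the two below it. It is also positive at ratio $1.29$. These instances are small and include a ridge term, so they offer only a qualitative comparison with an asymptotic theorem.

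## 5. Conclusion

Fully observed $(k+1)\times(k+1)$ submatrices govern projection cuts for unregularized matrix completion. An entry outside all of them is invisible to every cut. In a random sample, once the sampling rate passes the point where they cover all observations, they certify the global optimum at a constant noise level. Selecting $k+1$ rows therefore achieves the same threshold as using all linear maps.

Several questions remain. We have not optimized $\epsilon_0$ or its dependence on $k$, and we do not determine the size of the gap for $1\lesssim D<\log N$. The threshold also requires about $n^{2-2/(k+2)}$ observations, far more than estimation does. By Theorem 1(b), exactness at nearly linear sample sizes will require a different kind of valid inequality.

# Supplementary Material

## EC.1. Probabilistic Tools

*Matrix Bernstein inequality* (Tropp 2012). Let $B_i$ be independent, centered, symmetric $q\times q$ matrices with $\|B_i\|\le b$, and let $v=\|\sum_i\mathbb EB_i^2\|$. Then

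$$\mathbb P\Big(\big\|\textstyle\sum_iB_i\big\|\ge t\Big)\le2q\exp\big(-t^2/(2v+2bt/3)\big).$$

*Janson's inequality* (Janson 1990). Let $Q$ count the sets of a family $(S_i)$ that are contained in $\Omega$, and let $\mu=\mathbb EQ$. Let $\bar\mu$ be the sum of $p^{|S_i\cup S_j|}$ over ordered intersecting pairs, including $i=j$. For $0\le\rho\le1$,

$$\mathbb P(Q\le\rho\mu)\le\exp\big(-(1-\rho+\rho\log\rho)\,\mu^2/\bar\mu\big).$$

*Overlapping squares.* Suppose $D\ge1/\log n$, so that $p\ge cn^{-2/(k+2)}/\log n$. Let $1\le a,b\le k+1$ and $1\le r\le ab$, with $(a,b)\ne(1,1)$ and $r<h$. Then

$$
n^{a+b-2}p^{r-1}\ge n^\gamma,\qquad\gamma:=1/(2k+4). \tag{EC.1}
$$

Indeed,

$$(k+2)(a+b-2)-2(r-1)=(a-1)(k+1-b)+(b-1)(k+1-a)+2(ab-r)\ge1.$$

Fix a square $K$ and an entry $e\in K$. Since $D\asymp n^{2k}p^{h-1}$, (EC.1) gives

$$
\sum_{K'\ni e:\ K'\ne K,\ |K\cap K'|\ge2}p^{|K'\setminus K|}\le CDn^{-\gamma}. \tag{EC.2}
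$$

## EC.2. Proof of Lemma 1

*The diagonal.* For any entry $e$, let $Q_e$ count the squares $K\ni e$ with $K\setminus\{e\}\subseteq\Omega$ and $|s_K(e)|\ge\tau$. Up to sign, $s_K(e)$ is the complementary $k\times k$ minor. Only an $O(1/n)$ fraction of minors use the row or column of $e$, so $\mathbb EQ_e\ge(\theta-o(1))D$. Janson's inequality and (EC.2) give

$$
\mathbb P(Q_e\le\rho\,\mathbb EQ_e)\le\exp\left(-(1-\rho+\rho\log\rho)\frac{(\theta-o(1))D}{1+CDn^{-\gamma}}\right). \tag{EC.3}
$$

The fraction increases with $D$. For a small constant $\rho$, the right side is therefore at most $N^{-1-\delta/2}$. Since $Q_e$ is independent of the event $e\in\Omega$, a union bound shows that w.h.p. $L_{ee}\ge\tau^2Q_e\ge cD$ for all $e\in\Omega$.

*The trace expansion.* We bound $\|\Delta\|$ by the trace method (Füredi and Komlós 1981). Our classification of steps resembles the one that Nenadov and Steger (2016) use to grow subgraphs.

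Let $\ell:=\lfloor\log n\rfloor\le D$. Expand $\mathbb E\operatorname{tr}\Delta^{2\ell}$ over walks

$$e_0,K_1,e_1,\dots,K_{2\ell},e_{2\ell}=e_0,$$

where $e_{t-1}$ and $e_t$ are distinct entries of the square $K_t$. Put $K_t^\circ:=K_t\setminus\{e_{t-1},e_t\}$, $H_0:=\{e_0\}$ and $H_t:=K_1\cup\dots\cup K_t$. We view $H_t$ as a bipartite graph on rows and columns.

A walk contributes zero unless each $K_t^\circ$ meets some $K_u$ with $u\ne t$, since otherwise it has an independent centered factor. Call the remaining walks *admissible*. Expanding the centered factors bounds the absolute contribution of a walk by $C^\ell p^{|H_{2\ell}|}$.

A vertex of $H_t$ is *heavy* if its degree exceeds $(k+1)\ell^{2/3}$. An entry is heavy if its row and column both are, and *light* otherwise. There are at most $C\ell^{1/3}$ heavy vertices, and hence at most $C\ell^{2/3}$ heavy entries. Step $t$ has one of four types:

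- *Fresh:* $K_t$ shares only one row and one column with $H_{t-1}$.
- *Costly:* $K_t\subseteq H_{t-1}$, and in this graph $e_{t-1}$ is heavy and $e_t$ is light.
- *Cheap:* $K_t\subseteq H_{t-1}$, and the step is not costly.
- *Defective:* any other step.

*Many steps are cheap or defective.* Consider an admissible walk and a fresh step $t$. The set $K_t^\circ$ is disjoint from $H_{t-1}$, so it meets a later square. Let $K_u$ be the first such square. Then $e_{u-1}\notin K_t^\circ$, by minimality if $u>t+1$ and by definition if $u=t+1$. Thus $K_u$ has two entries in $H_{u-1}$, and step $u$ is not fresh.

The sets $K_t^\circ$ of fresh steps are disjoint, so each $u$ arises from at most $h-1$ fresh steps. Hence at least $2\ell/h$ steps are not fresh.

Now track whether $e_t$ is heavy in $H_t$. It is light at $t=0$. It is also light after each fresh step, because it then has a new vertex of degree $k+1$. Each costly step changes the status from heavy to light. It is therefore preceded by a distinct change from light to heavy, which must be cheap or defective. It follows that at least $\ell/h$ steps are cheap or defective.

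*Counting steps.* Fix a sequence of types with $g$ defective steps, and set $\kappa:=(k+1)(g+1)$.

Any two rows of $H_t$ have at most $\kappa$ common neighbors. Indeed, a step adds at most $k+1$ common neighbors, and once both rows are present only a defective step can add any. The same bound holds for columns.

Thus two given rows lie in at most $\kappa^{2k}$ squares of $H_t$. To see this, choose the $k+1$ columns among their common neighbors, and then the other $k-1$ rows among the common neighbors of two of these columns. The same bound holds for two given columns, and therefore for two given entries.

Given the walk up to step $t-1$, we sum $p^{|H_t|-|H_{t-1}|}$ over the choices of $(K_t,e_t)$ of each type.

- For a fresh step, the sum is at most $hD$.
- For a defective step with $a$ old rows, $b$ old columns and $r$ old entries, it is at most $C\ell^{2k}n^{2k+2-a-b}p^{h-r}$. By (EC.1), the total is at most $Dn^{-\gamma/2}$.
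- For a costly step, there are at most $C\ell$ choices of $e_t$. The sum is at most $C\kappa^{2k}D$.
- For a cheap step, either $e_t$ is heavy or $e_{t-1}$ has a vertex of degree at most $(k+1)\ell^{2/3}$. We first choose $e_t$ in the former case, and a second entry of $K_t$ at that vertex in the latter. The sum is at most $C\kappa^{2k}\ell^{2/3}\le C\kappa^{2k}D^{2/3}$.

Half of the gain from defective steps absorbs the powers of $\kappa$, since

$$
\kappa^{4k\ell}n^{-\gamma g/4}\le\big(\kappa^{4k}\exp(-\gamma g/4)\big)^\ell\le C^\ell. \tag{EC.4}
$$

As $D\le Cn^{2k}$, we also have $n^{-\gamma/4}\le D^{-c}$ for some $c\le1/3$. So every cheap or defective step gains a factor $D^{-c}$ relative to $D$. Summing over $e_0$ and the $4^{2\ell}$ sequences of types gives

$$\mathbb E\operatorname{tr}\Delta^{2\ell}\le nm\,C^\ell D^{2\ell-c\ell/h}.$$

Since $nm\le C^\ell$, Markov's inequality gives $\|\Delta\|\le CD^{1-c/(2h)}$ w.h.p.

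*The number of blocks.* Let $Q'_e:=\sum_{K\ni e}\xi_{K\setminus\{e\}}$. Its $\ell$th moment is the sum of $p^{|H_\ell|-1}$ over sequences of $\ell$ squares through $e$. The bound on common neighbors still holds for these sequences. A fresh square contributes at most $D$, a defective one at most $Dn^{-\gamma/2}$, and one contained in $H_{t-1}$ at most $C\kappa^{2k}D$. By (EC.4), the moment is at most $(CD)^\ell$. Markov's inequality and a union bound give $\max_eQ'_e\le CD$ w.h.p. ∎

## EC.3. Proof of Lemma 2

If $D<1/\log n$, the expected number of covered entries is $o(N)$, and the claim follows from Markov's inequality. Otherwise, let $Q$ be the number of uncovered entries. Decreasing events are positively correlated by Harris's inequality, so

$$\mathbb EQ\ge N(1-p^{h-1})^{D/p^{h-1}}=N\exp(-D-o(1))\to\infty .$$

Fix distinct entries $e,e'$, and condition on both being observed. Call a row or column a *line*. Consider the squares through $e$ that avoid every line containing $e'$ but not $e$. Consider also the corresponding squares through $e'$. The expected number of blocks among these squares is $\mu=2D-o(1)$.

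We apply Janson's inequality to these squares with $e$ and $e'$ removed. By (EC.2), distinct overlapping squares through the same entry contribute $O(D^2n^{-\gamma})=o(1)$ to $\bar\mu$.

Now fix $K\ni e$, and let $K'\ni e'$ share $a\ge1$ rows and $b\ge1$ columns with it. At most one line of $e'$ belongs to $K$, so there are at most $Cn^{2k+1-a-b}$ choices of $K'$. Each requires $h-1-ab$ further entries. By (EC.1), such pairs contribute $O(D^2/(np))=o(1)$ in total.

Thus $\bar\mu=\mu+o(1)$. The probability that $e$ and $e'$ are both observed and uncovered is at most $p^2\exp(-2D+o(1))$. Hence $\mathbb EQ^2\le(1+o(1))(\mathbb EQ)^2$, and Chebyshev's inequality completes the proof. ∎

## EC.4. Proof of Lemma 3

Call an entry $e$, observed or not, *determined* if $Q_e>0$, with $Q_e$ as in Section EC.2. For such an entry, solving $\det X^t_K=0$ for $X^t_e$ shows that $X^t_e\to M_e$.

Three events hold w.h.p. First, by (EC.3) with $\rho=0$, only $o(n^2)$ entries are undetermined. Second, (C3) holds. Third, the indicator matrix $\Xi$ of $\Omega$ satisfies $\|\Xi-p\mathbf 1\mathbf 1^\top\|\le C\sqrt{np\log n}$, by the matrix Bernstein inequality applied to its symmetric dilation. We work on these events.

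Choose $k$ rows $R$ and $k$ columns $J$ such that $M_{R\times J}$ is invertible, all entries of $R\times J$ are determined, and these rows and columns contain $o(n)$ undetermined entries. A random choice succeeds with probability at least $\theta-o(1)$.

For large $t$, the matrix $X^t_{R\times J}$ is invertible. We may then write $X^t=U^t(V^t)^\top$, with $U^t$ equal to $U$ on the rows $R$. It follows that $V^t_j\to V_j$ whenever column $j$ is determined on $R$. In turn, $U^t_i\to U_i$ whenever row $i$ is determined on $J$.

Let $R'$ and $J'$ be the rows and columns whose factors do not converge to those of $M$. We have shown that $s:=\max\{|R'|,|J'|\}=o(n)$.

If $i\in R'$, the vectors $V_j$ with $(i,j)\in\Omega$ and $j\notin J'$ cannot span $\mathbb R^k$, since otherwise $U_i^t\to U_i$. Let $u$ be a unit vector orthogonal to them. Applying (C3) to $\mathbf e_i(Vu)^\top\in T$ gives

$$\sum_{j:(i,j)\in\Omega}\langle V_j,u\rangle^2\ge cnp.$$

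The terms are bounded, so row $i$ has at least $cnp$ observed entries in the columns $J'$. The same argument applies to each column in $J'$. Therefore

$$cnp\,s\le|\Omega\cap(R'\times J')|\le ps^2+C\sqrt{np\log n}\,s=o(np)\,s .$$

This forces $s=0$, so $X^t\to M$. ∎
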